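# A Short Redundancy Analysis of Count-Based Estimation With Bounded Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

The Budget SAD is a sequential frequency estimator that keeps counts for only $K$ symbols, chosen by reservoir sampling. The main theorem of Bellemare [2015] bounds its expected redundancy on $n$ symbols from a memoryless source. In this paper we give a short, self-contained analysis with explicit constants, built on the inequality $u^h/h!\le e^u$. We also show that the published bound is false if its hidden constant is absolute, and so cannot be proved in that form. Our analysis yields the published bound plus two terms that depend on the alphabet size $m$, neither of which can be dropped. We recover the bound exactly as printed when $n\le m\le n^{\log n}$, and for every alphabet if the hidden constant may depend on $m$.

## 1 Introduction

A counter that is incremented $h$ times passes through the values $1,2,\dots,h$. The probability that a count-based estimator assigns to a sequence is therefore close to a ratio of factorials. This fact underlies the analysis of the Krichevsky-Trofimov estimator [Krichevsky and Trofimov, 1981] and of the Sparse Adaptive Dirichlet estimator [SAD; Hutter, 2013].

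We are concerned with what remains of this argument when counters can be erased. The Budget SAD [Bellemare, 2015] stores $K$ counters and reassigns them at random. Its published analysis conditions on the event that all frequent symbols are counted exactly, and on that event appeals to SAD-like guarantees. It controls the complementary event by tuning a failure probability. It then estimates the number of discarded symbols through the expected length of a prefix of a random permutation.

Our proof needs none of these steps. Each stay of a symbol in memory contributes one factorial, and the discarded symbols together contribute one more. Applying $u^h/h!\le e^u$ to each factorial gives a bound that holds for every run of the algorithm. What is left is to count how often the memory changes, and at time $t$ this happens with probability at most $K/t$.

The resulting bound contains two terms that the published one lacks. They are not artifacts of our method: we exhibit sources for which the published bound is $O(\log^3 n)$ while the true expected redundancy is $\Omega(n)$.

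The closest earlier work is that of Bellemare [2015], and we know of no other analysis of this estimator. We compare against the proof sketch in the published paper, as its supplement was not available to us. The view of the reservoir as the head of a random permutation is due to Bellemare, as is the estimate of the probability that a symbol is missing from it; we reprove both. Multiplying counts into factorials is standard, and we follow Hutter [2013], whose bounds also display the cost of naming a new symbol. The $K/t$ estimate is classical for ordinary reservoir sampling [Vitter, 1985], and our derivation of it is an instance of backwards analysis [Seidel, 1993].

## 2 Background

Let $\mathcal X$ be an alphabet of size $m$, and let $x_{1:n}=x_1\dots x_n$ be drawn independently from a distribution $\mu$ on $\mathcal X$, with $n\ge3$. We write $N_t(x)$ for the number of occurrences of $x$ in $x_{1:t}$. Logarithms are natural, and we abbreviate
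$$L:=\log n,\qquad \ell:=\log n+\log\log n .$$

A model $\rho$ predicts $x_{t+1}$ with a distribution $\rho_t$ that depends on the past. Its redundancy with respect to a fixed distribution $\rho^*$ is
$$\mathfrak R_n:=\sum_{t=1}^n\log\frac{\rho^*(x_t)}{\rho_{t-1}(x_t)} .$$

### 2.1 The Sparse Adaptive Dirichlet Estimator

The SAD weights each known symbol by its count and sets aside an escape weight $\gamma_t$ for the others. Initially $\gamma_0:=1$. If $j$ symbols are known at time $t$, with $1\le j\le t$ and $j<m$, then
$$\gamma_t:=\frac{j}{\log\frac{t+1}{j}} .$$
We use only two properties of this weight. For $0\le t<n$,
$$\gamma_t\ge\frac1L\qquad\text{and}\qquad t+\gamma_t\le\frac{(t+1)^2}{t+1-j}. \tag{1}$$
Both are clear at $t=j=0$. For $t\ge1$ the first is immediate. The second follows from $\log u\ge1-1/u$, which gives $\gamma_t\le j(t+1)/(t+1-j)$.

## 3 Budget Sequential Estimation

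Fix a nonempty proper subset $\mathcal Z\subset\mathcal X$. We call its members *head* symbols and all others *tail* symbols, and set
$$k:=|\mathcal Z|,\qquad q:=1-\mu(\mathcal Z),\qquad \upsilon:=\min_{x\in\mathcal Z}\mu(x).$$
The competitor is
$$\rho^*(x):=\begin{cases}\mu(x)&\text{if }x\in\mathcal Z,\\ q/(m-k)&\text{otherwise.}\end{cases}$$
Bellemare's optimal memory-bounded model is this distribution for a particular set $\mathcal Z^*$. Our upper bound does not use the optimality of the set. The estimator is allowed $K<m$ counters.

### 3.1 K-Distinct Reservoir Sampling

The reservoir starts empty and holds up to $K$ symbols, each with a *position*. When $x_t$ arrives, it is updated as follows:

1. Draw $r_t$ uniformly from $\{1,\dots,t\}$, and add one to every stored position that is at least $r_t$.
2. Store $x_t$ with position $r_t$, unless it is already stored with a smaller position.
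3. If $K+1$ symbols are now stored, remove the one with the largest position.

This is Algorithm 1 of Bellemare [2015], written with positions in place of the gaps between them. That algorithm also tracks one further gap, which has no effect on which symbols are stored.

Let $\mathcal Y_t$ be the stored set after step $t$. Step $t$ is a *hit* if $x_t\in\mathcal Y_{t-1}$, and a *miss* otherwise. A miss is an *admission* if $x_t\in\mathcal Y_t$, and a *discard* otherwise. A symbol in $\mathcal Y_{t-1}\setminus\mathcal Y_t$ is *evicted*. A *stay* of a symbol runs from an admission of that symbol to its next eviction, or to time $n$.

Let $\sigma_0$ be the empty string, and form $\sigma_t$ by inserting $x_t$ into $\sigma_{t-1}$ at position $r_t$.

**Lemma 1.** *The set $\mathcal Y_t$ consists of the first $K$ distinct symbols of $\sigma_t$, or all of them if there are fewer. Moreover,*
$$\Pr\{x\notin\mathcal Y_t\}\le(1-\mu(x))^{\min(t,K)},\qquad \Pr\{\text{step $t$ is an admission}\mid\sigma_t\}\le\frac Kt .$$

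*Proof.* We prove the first claim by induction, together with the claim that stored positions are those of first occurrences in $\sigma_t$. Steps 1 and 2 update the first occurrences of stored symbols correctly. An unstored symbol of $\sigma_{t-1}$ lies behind all $K$ stored ones, and can overtake one only if it is $x_t$ and the new copy is inserted ahead of that one. In that case $r_t$ is its first occurrence. Hence the first $K$ distinct symbols of $\sigma_t$ are all present after step 2, with correct positions, and step 3 retains exactly these.

Given $r_{1:t}$, the string $\sigma_t$ is a fixed rearrangement of $x_{1:t}$. Its letters are therefore independent draws from $\mu$, and it is independent of $r_t$. A symbol outside $\mathcal Y_t$ is absent from the first $\min(t,K)$ letters, which gives the first inequality. An admission requires $r_t$ to be one of the at most $K$ stored positions. These are determined by $\sigma_t$, which gives the second. □

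### 3.2 The Budget SAD Estimator

Each stored symbol has a counter $c_t(x)$, which is set to one on admission, incremented on each hit, and erased on eviction. Let $C_t$ be the sum of the counters and $z_t$ the number of discards so far. Compute $\gamma_t$ with $j=|\mathcal Y_t|$. The Budget SAD predicts $\rho_t(x):=v_t(x)/V_t$, where
$$v_t(x):=\max\Big\{(t-z_t)\frac{c_t(x)}{C_t},\ (\gamma_t+z_t)\,w_t(x)\Big\},\qquad V_t:=\sum_{x\in\mathcal X}v_t(x).$$
The first entry of the maximum is zero for $x\notin\mathcal Y_t$. As in Bellemare's theorem, $w_t(x)=1/m$.

Each step raises $C_t+z_t$ by at most one, so $C_t\le t-z_t$. Using this, and bounding each maximum by a sum, we have
$$v_t(x)\ge c_t(x),\qquad v_t(x)\ge\frac{\gamma_t+z_t}{m},\qquad V_t\le t+\gamma_t. \tag{2}$$

## 4 Analysis

We first recall the statement at issue. Let $\mathcal Z_{\rm AUG}$ be a set of $K$ most probable symbols and let $\kappa:=K/(1-\mu(\mathcal Z_{\rm AUG}))$, which we assume finite. Theorem 2 of Bellemare [2015] asserts that if $K\ge\upsilon^{-1}\log(kn/\delta)$, then
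$$\mathbf E[\mathfrak R_n]\le(1-q)\frac{k-1}{2}\log n+q\kappa\log^2n+O\big(\kappa\log(\kappa n)\log\log n\big). \tag{B}$$
The expectation is over $x_{1:n}$ and $r_{1:n}$. The parameter $\delta\in(0,1)$ is a failure probability, required there to be $o(\log m+n\log n)$; the reciprocal rate is presumably meant. Our upper bound needs only $\delta\le1$, and our counterexamples satisfy both versions of the requirement.

Over the first $n$ steps, let $A$ be the number of admissions, $M$ the number of misses on head symbols, and $Q$ the number of evictions of head symbols. Put $\lambda:=nq/(m-k)$. The following lemma involves no probability.

**Lemma 2.** *If $\lambda\le n/m$, then on every run of the algorithm*
$$\mathfrak R_n\le(K+2)L+nQ+(A+k)\lambda+(A+M+1)\ell+M\log m .$$

*Proof.* By (1), (2), and the elementary bound $n!\le en(n/e)^n$,
$$\prod_{t=0}^{n-1}V_t\le\prod_{s=1}^n\frac{s^2}{\max(1,s-K)}\le n!\,n^K\le e^{-n}n^{n+K+2}.$$
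Consequently
$$\mathfrak R_n\le(K+2)L-n+\sum_{t=1}^n\log\frac{n\rho^*(x_t)}{v_{t-1}(x_t)}. \tag{3}$$
Call the $t$-th summand the *cost* of step $t$. We divide the steps into three groups.

*Hits.* If a stay of $x$ contains $h$ hits, their weights are at least $1,2,\dots,h$. Together they cost at most
$$\log\frac{(n\rho^*(x))^h}{h!}\le n\rho^*(x).$$
The first stays of the head symbols thus cost at most $n(1-q)$ in all. There are at most $Q$ further head stays, each costing at most $n$. There are at most $A$ tail stays, each costing at most $\lambda$.

*Discards of tail symbols, other than the first such discard.* If there are $h$ of these, their weights are at least $1/m,2/m,\dots,h/m$. Together they cost at most
$$\log\frac{(m\lambda)^h}{h!}\le m\lambda=nq+k\lambda .$$

*The remaining steps.* Every weight is at least $1/(mL)$. At most $A+1$ tail steps remain, each costing at most $\log(m\lambda L)\le\ell$. The $M$ head misses each cost at most $\log(nmL)=\ell+\log m$.

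We add the three groups. The terms $n(1-q)$ and $nq$ cancel the $-n$ in (3), and the claimed bound is what remains. □

Taking expectations gives our main result.

**Theorem 1.** *If $\upsilon^{-1}\log(kn)\le K<m$, then $\lambda\le n/m$ and*
$$\mathbf E[\mathfrak R_n]\le K\log n\,\big(\log n+\log\log n+9\big)+\Delta,$$
*where*
$$\Delta:=(k+1)\log m+3\lambda K\log n .$$

*Proof.* The hypothesis gives $\upsilon>1/m$. Hence $q\le1-k/m$, that is, $\lambda\le n/m$. It also gives $(1-\mu(x))^K\le e^{-\upsilon K}\le1/(kn)$ for every head symbol $x$.

An eviction of $x$ at time $t$ requires $t>K$, an admission at time $t$, and the event $x\notin\mathcal Y_t$, which is determined by $\sigma_t$. Lemma 1 therefore yields
$$\mathbf E[A]\le\sum_{t=1}^n\frac Kt\le K(L+1),\qquad \mathbf E[Q]\le k\sum_{t=1}^n\frac Kt\cdot\frac1{kn}\le\frac{K(L+1)}n,$$
$$\mathbf E[M]\le\sum_{x\in\mathcal Z}\mu(x)\sum_{t=0}^{n-1}\Big((1-\mu(x))^t+\frac1{kn}\Big)\le k+1 .$$
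By Lemma 2,
$$\mathbf E[\mathfrak R_n]\le(K+2)L+K(L+1)(\ell+1)+(k+2)\ell+\big(K(L+1)+k\big)\lambda+(k+1)\log m .$$
Since $\upsilon\le1/k$, we have $K\ge kL>k$. Also $\ell+1\le2L$. The first four terms are thus at most $2KL$, $KL(\ell+3)$, $4KL$ and $3KL\lambda$, respectively. □

**Corollary 1.** *Suppose that $K\ge\upsilon^{-1}\log(kn/\delta)$ for some $\delta\in(0,1]$. Then:*

1. *For every alphabet, (B) holds with an absolute constant once $\Delta$ is added to its right-hand side.*
2. *If $n\le m\le n^{\log n}$, then (B) holds as printed, with an absolute constant.*
3. *For every alphabet, (B) holds as printed, with a constant depending only on $m$.*

*Proof.* Because $K\ge k$, we have $1-\mu(\mathcal Z_{\rm AUG})\le q$, and so $K\le q\kappa\le\kappa$. The first claim now follows from Theorem 1. For the others it suffices to show $\Delta=O(KL)$. In the second, $\Delta\le2kL^2+3KL\le5KL$. In the third, $L\le K<m$ gives $\lambda\le n\le e^m$, whence $\Delta\le(\log m+3e^m)KL$. □

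**Remark 1.** The third claim says little, because for a fixed alphabet the hypotheses admit only finitely many $n$. The content lies in the first two. Theorem 1 is also stronger than these, since it has $K$ where (B) has $q\kappa$ or $\kappa$, both of which can be arbitrarily larger.

## 5 Counterexamples

The first term of $\Delta$ pays for naming the head symbols. The second pays for tail counts that are accumulated and then erased. We now show that the first claim of Corollary 1 fails if either term is omitted.

Let $\mu(a)=1/2$ for one symbol $a$, and spread the remaining mass evenly over the other $m-1$ symbols. With $\mathcal Z=\{a\}$ we have $\rho^*=\mu$, so this set is optimal, and
$$\mathbf E[\mathfrak R_n]=\sum_{t=0}^{n-1}\mathbf E\big[\mathrm{KL}(\mu\,\|\,\rho_t)\big] \tag{4}$$
is a sum of nonnegative terms.

We take $\delta=n^{-2}$, so that the hypothesis of (B) reads $K\ge6\log n$. In both examples $K\le n$ and $2K-1\le m\le e^n$. It follows that $\delta(\log m+n\log n)\to0$ and that $\kappa=2K(m-1)/(m-K)\le4K$. With an absolute constant, (B) would then give $\mathbf E[\mathfrak R_n]=O(K\log^2n)$.

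### 5.1 Very Large Alphabets

The first prediction is uniform, so the first term of (4) alone gives
$$\mathbf E[\mathfrak R_n]\ge\tfrac12\log m-\log2 .$$
With $K=\lceil6\log n\rceil$, this contradicts (B) whenever $\log m/\log^3n\to\infty$, for instance at $m=2^n$. The second term of $\Delta$ tends to zero here, so the first is needed.

### 5.2 Alphabets Comparable to the Budget

The second failure is more serious, as the estimator's predictions stay bounded away from the source.

**Proposition 1.** *If $6\log n\le K=o(n)$ and $m=2K-1$, then $\mathbf E[\mathfrak R_n]=\Omega(n)$.*

*Proof.* We write $o_P$ for estimates in probability as $n\to\infty$; all are uniform in $t$. By Lemma 1, with probability at least $1-n2^{-K}=1-o(1)$, the symbol $a$ is stored at all times from $K$ to $n$. Nothing is evicted or discarded up to time $K$, so on this event $c_t(a)=N_t(a)$ for all $t\le n$.

Until the reservoir is full, each step enlarges it with probability at least $1/4$. It is therefore full after at most $4K=o(n)$ steps on average, and remains so. Whenever it is full and contains $a$, the unstored set $B_t:=\mathcal X\setminus\mathcal Y_t$ has mass exactly $1/4$. The number of misses up to time $t$ differs from $\sum_{s<t}\mu(B_s)$ by a martingale of variance at most $n$. Since every discard is a miss, Chebyshev's inequality gives, for $t\le n$,
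$$c_t(a)=t/2+o_P(n),\qquad z_t\le t/4+o_P(n). \tag{5}$$

Now let $n/2\le t<n$. For large $n$ we have $\gamma_t\le K=o(n)$, and hence
$$u:=\frac{\rho_t(B_t)}{\rho_t(a)}\le\frac{(\gamma_t+z_t)\,w_t(B_t)}{c_t(a)}\cdot\frac{C_t}{t-z_t}\le\frac{w_t(B_t)}2\cdot\frac{C_t}{t-z_t}+o_P(1). \tag{6}$$
With probability $1-o(1)$ we have $u\le1$, $a\notin B_t$ and $\mu(B_t)=1/4$. In that case
$$\|\mu-\rho_t\|_1\ge\big(\mu(B_t)-\rho_t(B_t)\big)+u\big(\rho_t(a)-\mu(a)\big)=\frac14-\frac u2. \tag{7}$$
As $w_t(B_t)<1/2$ for a full reservoir, (6) gives $u\le1/3$ with probability $1-o(1)$. Then $\|\mu-\rho_t\|_1\ge1/12$. By Pinsker's inequality, $\mathrm{KL}(\mu\|\rho_t)\ge\frac12\|\mu-\rho_t\|_1^2$ [Cover and Thomas, 1991], each term of (4) with $t\ge n/2$ is at least $1/288-o(1)$. □

This contradicts (B) whenever $K=o(n/\log^2n)$, even after the first term of $\Delta$ is added. For $K=\lceil6\log n\rceil$, it does so even if the hidden constant may grow polynomially with $m$. On these sources Theorem 1 gives $O(n\log n)$, which is within a logarithmic factor of the lower bound.

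**Remark 2.** One might hope to rescue (B) by normalizing $w_t$ over the unstored symbols only. However, Proposition 1 holds for any nonnegative weights with $w_t(B_t)\le1$.

*Proof.* Let $F_t:=t-z_t-C_t$ be the total count erased by time $t$. By (6) and (7), $\|\mu-\rho_t\|_1\ge F_t/(4t)-o_P(1)$. By the inequalities of Pinsker and Jensen, it suffices to show $\mathbf E[F_t]=\Omega(t)$ for $n/2\le t<n$.

Put $s:=\lfloor t/8\rfloor$ and call the first $s$ arrivals *early*. Delete them from $\sigma_t$, and let $\mathcal Y'$ be the first $K$ distinct symbols of what remains. A uniform ordering induces independent orderings on disjoint sets, so $\mathcal Y'$ is independent of the first $s$ steps. By symmetry, it omits each tail symbol with probability at least $1-K/(2K-2)=1/2-o(1)$. By (5), on average at least $s/4-o(n)$ early tail arrivals are not discarded. On average, therefore, at least $s/8-o(n)$ of these carry a symbol outside $\mathcal Y'$.

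Such an arrival contributes to $F_t$ unless its symbol $x$ lies in $\mathcal Y_t\setminus\mathcal Y'$. This requires the leftmost copy of $x$ in $\sigma_t$ to be early, which given $x_{1:t}$ has probability $N_s(x)/N_t(x)$. Given $N_t(x)=N$, the count $N_s(x)$ is hypergeometric, with second moment at most $(Ns/t)^2+N$. Reading $0/0$ as $0$, the expected number of exceptions is at most
$$\sum_{x\ne a}\mathbf E\Big[\frac{N_s(x)^2}{N_t(x)}\Big]\le\frac{s^2}{2t}+m .$$
Hence $\mathbf E[F_t]\ge t/64-t/128-o(n)$. □

## 6 Discussion

The parameter $\kappa$ enters the original analysis through the estimation of $z_t$. Our upper bound never estimates $z_t$, because $u^h/h!\le e^u$ holds whatever the value of $h$. This matters for geometrically decaying sources, where $\kappa$ is very large and Bellemare [2015] raises the possibility of redundancy of order $n\log n$. When $n\le m\le n^{\log n}$, Theorem 1 gives $O(K\log^2n)$ regardless of the shape of the tail.

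Lemma 2 does not use the rule by which symbols are admitted and evicted. Any other rule that stores between one and $K$ of the observed symbols can be analyzed by bounding the same three counts $A$, $M$ and $Q$.

We have not located the exact range of alphabet sizes in which the uncorrected bound holds with an absolute constant. Our results leave a gap for $m$ between $n/\log^2n$ and $n$, and another for $\log m$ between $\log^2n$ and $\log^3n$. Theorem 1 itself applies throughout.

## 7 Conclusion

We analyzed the Budget SAD with one deterministic inequality and three expected counts. The argument gives explicit constants, removes the dependence on $\kappa$, and recovers the published redundancy bound for alphabets of size between $n$ and $n^{\log n}$. For unrestricted alphabets, that bound is false with an absolute constant, and the same argument supplies a corrected form.
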